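\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\minsp}{\operatorname{minsp}}

\title[Backtracking New Q-Newton's method for entire functions]{Backtracking New Q-Newton's method for entire functions and for the Riemann xi function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Truong asked whether the basins of the zeros of an analytic function, under Backtracking New Q-Newton's method, fill a set of density one. For an entire function the main obstacle is that orbits may escape to infinity. We prove that no orbit escapes if the maximum modulus satisfies $\log M(r)=o(\sqrt r)$. If $P$ is transcendental of order less than $2N$, then for almost every $\beta$ no orbit escapes for $P+\beta z^N$. When the regularisation exponent satisfies $0<\tau<1$, the growth condition is sharp: there is a function with $\log M(r)=O(\sqrt r)$ for which a set of positive density escapes. In the same range of $\tau$ we prove, without the Riemann hypothesis, that no orbit escapes for the Riemann function $\xi$. In all the positive cases almost every orbit converges to a zero, provided $\tau\notin\{1/2,2/3,3/4,\ldots\}$. For $\tau<2/3$ we give explicit, randomly shifted initial points, asymptotically one per zero, from which the method almost surely finds all but finitely many zeros of $\xi$ up to symmetry, on or off the critical line.
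\end{abstract}

\maketitle

\section{Introduction}

Let $P:\C\to\C$ be a non-constant entire function. Newton's method $z_{n+1}=z_n-P(z_n)/P'(z_n)$ is fast near a simple zero, but it can fail on an open set of initial points. It may have attracting cycles, and by McMullen's theorem \cite{mcmullen} no purely iterative rational algorithm is generally convergent for polynomials of degree $\geq4$. If $P$ is transcendental, it may also send open sets to infinity, see \cite{mayer-schleicher}.

Backtracking New Q-Newton's method (BNQN), defined by Truong \cite{truong}, is a descent method for $|P|^2/2$, so it has no cycles. Under a non-degeneracy condition on $P$, and for random parameters, it is shown in \cite{truong-etal} that almost every orbit either converges to a zero or {\bf tends to infinity}. Forn{\ae}ss, Hu and Truong \cite{fornaess-etal} went on to treat degenerate critical points and non-random parameters. For a polynomial the second alternative is impossible, because the sublevel sets of $|P|$ are compact. For a transcendental entire function the sets $\{|P|\leq C\}$, $C>0$, are always unbounded, and these results do not say whether a zero is found.

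Question 1(b) of \cite{truong} asks whether the union of the basins of the zeros has density $1$ in the plane. It is stated there that the answer is affirmative for generic functions, but escape to infinity is not ruled out. The same paper asks for a way to find many zeros of a general analytic function, in the spirit of the initial points of Hubbard, Schleicher and Sutherland \cite{hubbard-etal} for polynomials. A case of special interest is the Riemann function
$$\xi(s)=\tfrac12s(s-1)\pi^{-s/2}\Gamma(s/2)\zeta(s),$$
to which BNQN was applied by Tran and Truong \cite{tran-truong}. Here the danger is clear: $\xi$ decays exponentially along the critical strip, so the strip is a valley which descends to infinity.

This paper studies the escape problem. The algorithm is recalled in Section 2. Its parameters are arbitrary, except for the stated restrictions on its exponent $\tau>0$. Put $\mathcal R=\{1-1/n:\ n=2,3,\ldots\}$. We say that $P$ has {\bf Property (C)} if:
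\begin{itemize}
\item every orbit of BNQN converges to a zero of $PP'$; and
\item if $\tau\notin\mathcal R$, then the orbit of Lebesgue almost every initial point converges to a zero of $P$.
\end{itemize}

The first result finds the exact growth below which this holds for all functions. Let $M(r)=\max_{|z|=r}|P(z)|$.

\begin{theorem}\label{T1}
1) Let $\tau>0$. Every non-constant entire function with $\log M(r)=o(\sqrt r)$ has Property (C).

2) Let $0<\tau<1$ and $\epsilon>0$. There are a transcendental entire function with $\log M(r)\leq\epsilon\sqrt r$ for large $r$, and numbers $X,\theta_0>0$, such that every orbit starting in $\{|z|>X,\ |\arg(-z)|<\theta_0\}$ tends to infinity. So the union of the basins of its infinitely many zeros has upper density less than $1$.
\end{theorem}

Above this growth, failure is still exceptional.

\begin{theorem}\label{T2}
Let $\tau>0$, let $P$ be a transcendental entire function of finite order $\rho$, and let $N\geq1$ be an integer. The set of $\beta\in\C$ for which $P(z)+\beta z^N$ does not have Property (C) has Hausdorff dimension at most $\rho/N$. In particular it has measure zero if $N>\rho/2$.
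\end{theorem}

Neither theorem decides the case of $\xi$, which needs a different argument. By a {\bf completed $L$-function} we mean an entire function $\Lambda$ of finite order, real on the critical line $\re s=1/2$, which in some right half-plane is given by
$$\Lambda(s)=\omega\,(s(s-1))^kQ^s\prod_{j=1}^J\Gamma(\lambda_js+\mu_j)\cdot\Big(1+\sum_{n\geq2}a_nn^{-s}\Big).$$
Here $\omega\neq0$, $k\geq0$ is an integer, $J\geq1$, $Q$ and the $\lambda_j$ are positive, and the series converges absolutely. No Euler product is assumed.

\begin{theorem}\label{T3}
Let $0<\tau<1$. Let $\Lambda$ be a completed $L$-function with infinitely many zeros on each of the two halves of the critical line. Then $\Lambda$ has Property (C). In particular, by Hardy's theorem, $\xi$ has Property (C).
\end{theorem}

For smaller $\tau$ we can say which zero is found. Let $\psi(t)$ be the continuous argument of $\xi(2+it)$ with $\psi(0)=0$. It is strictly increasing, and $\psi(t)=\frac t2\log\frac t{2\pi e}+O(1)$ as $t\to+\infty$. For $\theta\in(0,\pi)$ define
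$$u_n=2+it_n,\qquad\psi(t_n)=\theta+n\pi,\qquad n=0,1,2,\ldots$$
By the Riemann--von Mangoldt formula, the number of these points up to height $T$ differs by $O(\log T)$ from the number of zeros of $\xi$ with $0<\im s\leq T$.

\begin{theorem}\label{T4}
Let $0<\tau<2/3$. For almost every $\theta\in(0,\pi)$, BNQN applied to $\xi$ has the following properties.

1) For all large $n$, the orbit of $u_n$ converges to a zero of $\xi$ in the quadrant $\{\re s\geq1/2,\ \im s>0\}$.

2) With finitely many exceptions, a zero of multiplicity $m$ in this quadrant attracts exactly $m$ of the points $u_n$ if it is on the critical line, and exactly $2m$ of them otherwise.
\end{theorem}

Thus, for such $\tau$ and $\theta$, the limits of these orbits are eventually distinct if and only if all but finitely many zeros of $\xi$ are simple and on the critical line. For comparison, the initial sets for Newton's method in degree $d$ have $O(d\log^2d)$ points in \cite{hubbard-etal}, and $O(d(\log\log d)^2)$ random points in \cite{bollobas-etal}. Theorems \ref{T3} and \ref{T4} concern the dynamics and not the running time. For $\tau<1$ the steps are exponentially short high in the critical strip.

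The idea for Theorem \ref{T3} is that $\arg\Lambda$ would be almost constant along an escaping orbit. The orbit and its mirror image would then bound a corridor, and we show that such a corridor can hold only finitely many zeros on the critical line.

Several tools are borrowed. Lemmas \ref{L1} and \ref{L2} are versions of results of \cite{truong-etal, fornaess-etal}, proved here in the form that we need. Part 1 of Theorem \ref{T1} is a discrete form of Wiman's minimum modulus theorem and uses the same projection of the zeros. Covering almost critical values by means of Taylor polynomials is Yomdin's method \cite{yomdin}. Lifting sectors which are free of critical values goes back to Smale \cite{smale}, see also \cite{kim-sutherland}. The lines of constant phase of $\xi$ were related to the Riemann hypothesis in \cite{schleich-etal}, and a resemblance between BNQN and Newton's flow was observed in \cite{fornaess-etal2}.

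{\bf Organisation of the paper:} Section 2 writes the algorithm in complex notation. Section 3 contains the proofs. Section 4 gives conclusions and two open questions.

\section{Algorithms}

We identify $\R^2$ with $\C$ and put $f=|P|^2/2$. The gradient and the Hessian $H$ of $f$ are
$$\nabla f=P\overline{P'},\qquad Hv=av+b\bar v,\qquad\text{where }a=|P'|^2,\quad b=P\overline{P''}.$$
The eigenvalues of $H$ are $a\pm|b|$. We write $g=|\nabla f|=|PP'|$. For a symmetric matrix $A$, let $|A|=(A^2)^{1/2}$, and let $\minsp A$ be the smallest eigenvalue of $|A|$. The following is Algorithm 2 of \cite{truong} for this $f$.

\medskip
\begin{algorithm}[H]
Given: distinct $\delta_0,\delta_1,\delta_2\in\R$, $\tau>0$, $0<\gamma_0<1$, and $z\in\C$ with $g(z)\neq0$\;
$\kappa:=\frac12\min_{i\neq j}|\delta_i-\delta_j|$\;
$A:=H+\delta_jg^\tau Id$, where $j$ is the first index for which $\minsp A\geq\kappa g^\tau$\;
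$w:=|A|^{-1}\nabla f$\;
$h:=-\gamma w/\max\{1,|w|\}$, where $\gamma$ is the largest of $\gamma_0,\gamma_0/3,\gamma_0/9,\ldots$ for which $f(z+h)-f(z)\leq\langle h,\nabla f\rangle/3$\;
$\Phi(z):=z+h$.
\caption{One step of Backtracking New Q-Newton's method}
\end{algorithm}
\medskip

The index $j$ exists by the pigeonhole principle. We put $\Phi(z)=z$ if $g(z)=0$. An orbit is a sequence $z_{n+1}=\Phi(z_n)$. Along an orbit $|P|$ does not increase. Directly from the definition,
\begin{equation}\label{E1}
|h|<1,\qquad|h|\leq g^{1-\tau}/\kappa,\qquad\minsp A\geq c_0\minsp H,
\end{equation}
where $c_0=\kappa/(\kappa+\max_j|\delta_j|)$. The eigenvalues of $|A|$ are at least $\kappa g^\tau$ and differ by at most $2|b|$. Since $\nabla f=aP/P'$, it follows that
\begin{equation}\label{E2}
\text{the angle between $h$ and $-P/P'$ is }O(|b|/g^\tau).
\end{equation}
Finally, put $S=P'/P$ and $\chi=PP''/(P')^2=1+S'/S^2$. Then
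\begin{equation}\label{E3}
\nabla f=a/S,\qquad H(v/S)=(a/S)(v+\bar\chi\bar v).
\end{equation}
So the eigenline of $a+|b|$ makes the angle $|\arg\chi|/2$ with $\nabla f$.

Below, $c$ and $C$ are positive constants which may change from line to line, and $D(z,r)$ is an open disc.

\section{Theoretical results}

\subsection{Bounded orbits}

Let $0$ be a zero of $PP'$ and write $z=re^{i\theta}$. As $z\to0$, there are two cases.

(Z) $P$ has a zero of order $k\geq1$. Then $P/P'\sim z/k$, $\chi\to1-1/k$, $a\asymp r^{2k-2}$ and $g\asymp r^{2k-1}$.

(S) $P(0)\neq0$ and $P'$ has a zero of order $k-1\geq1$. Then $P'/P''\sim z/(k-1)$, $|b|\asymp r^{k-2}$, $a=o(|b|)$ and $g\asymp r^{k-1}$.

If $\tau\notin\mathcal R$, then in both cases $g^\tau/\|H\|$ tends either to $0$ or to $\infty$. This is the only use of the condition $\tau\notin\mathcal R$.

\begin{lemma}\label{L1}
Every orbit either converges to a zero of $PP'$ or tends to infinity.
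\end{lemma}
\begin{proof}
On a compact set without zeros of $PP'$, both $A$ and $A^{-1}$ are bounded. So $\gamma$ is bounded below there, and each step from this set lowers $f$ by a fixed amount. Hence every finite cluster point is a zero of $PP'$.

Suppose that $0$ is one. In both cases (Z) and (S) we have $\minsp H\geq cg/r$, so $|\Phi(z)|\leq C|z|$ near $0$ by (\ref{E1}). If the orbit did not converge to $0$, then for small $\epsilon$ it would visit $\{\epsilon\leq|z|\leq C\epsilon\}$ infinitely often. This annulus contains no zero of $PP'$, a contradiction.
\end{proof}

\begin{lemma}\label{L2}
If $\tau\notin\mathcal R$, then the initial points whose orbits converge to a point where $P\neq0$ form a null set.
\end{lemma}
\begin{proof}
By Lemma \ref{L1} we may assume that $P'$ has a zero.

{\bf Step 1: preimages of null sets under $\Phi$ are null.} On the connected open set $\Omega=\{PP'P''\neq0\}$, the eigenprojections $\pi_\pm v=\frac12(v\pm\bar vb/|b|)$ and the functions $D_\pm=a\pm|b|+\delta_jg^\tau$ are real analytic. At each point of $\Omega$, the vector $w$ is the value of one of the finitely many fields
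$$W=\pm\frac{\pi_+\nabla f}{D_+}\pm\frac{\pi_-\nabla f}{D_-}.$$
It suffices to show that, for each $W$ and each $\gamma\in(0,1)$, the Jacobians of $z-\gamma W$ and of $z-\gamma W/|W|$ vanish only on null sets. The second Jacobian is $1-\gamma\operatorname{div}(W/|W|)$. After clearing denominators, the first Jacobian and $1-\gamma^2(\operatorname{div}(W/|W|))^2$ are real analytic on $\Omega$. So we only need to show that neither vanishes identically near a zero of $P'$, say $0$.

In case (S) we have $|D_+|\sim|D_-|\geq(1-o(1))|b|$, and $(\pi_+-\pi_-)\nabla f$ is a positive multiple of $P'/P''$. In case (Z), where now $k\geq2$, we have $|D_-|\asymp|D_+|\geq a$ and $\pi_-\nabla f=o(g)$. In both cases
$$|W|\leq(1+o(1))r,\qquad W/|W|=U(\theta)+o(1),$$
where $U=\pm e^{i\theta}$, or $U$ is a unimodular constant times $e^{-i(k-1)\theta}$.

Since $\gamma<1$, the map $z-\gamma W$ has degree $1$ on small circles. Its image therefore has interior points, and by Sard's theorem its Jacobian is not identically zero. If $\operatorname{div}(W/|W|)$ were bounded near $0$, rescaling would give $\operatorname{div}U=0$ on $\C\setminus\{0\}$. This is false for each of the fields $U$.

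{\bf Step 2: orbits converging to a point of type (S) are tangent to a ray.} After a rigid motion, the point is $0$ and $f=f(0)+C\re z^k+O(r^{k+1})$. If $g^\tau=o(|b|)$, then near $0$ we have $j=0$ and $|A|=|b|(Id+o(1))$. Otherwise $|b|=o(g^\tau)$. Since $a<|b|$, the test then accepts $\delta_j$ near $0$ exactly when $|\delta_j|>\kappa$. So $j$ is again constant, and $|A|=|\delta_j|g^\tau(Id+o(1))$. Hence
\begin{equation}\label{E4}
w=t\,ze^{-ik\theta}+o(tr),\qquad t=t_0r^p.
\end{equation}
Here $p=0$ and $t_0=1/(k-1)$ in the first case, while $p=(k-1)(1-\tau)-1>0$ and $t_0>0$ in the second. After rescaling, all these expansions hold in $C^1$ on annuli. So the derivative of the error term in (\ref{E4}) is $o(t)$.

Let $z_n\to0$ with $z_n\neq0$, and let $s_n$ be the value of $\gamma t$ at $z_n$. For large $n$ we have $s_n\leq\gamma_0/(k-1)$. Also $\sum s_n=\infty$, since $z_n\to0$. As $f(z_n)\geq f(0)$, the angle $\phi_n=\arg z_n^k$ satisfies $|\phi_n|\leq\pi/2+o(1)$. By (\ref{E4}), modulo $2\pi$,
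$$\phi_{n+1}-\phi_n=k\arg(1-s_ne^{-i\phi_n})+o(s_n).$$
Since $k\arcsin(\gamma_0/(k-1))<\pi$, this is an equality of real numbers for large $n$. If $|\phi_n|\geq\epsilon$ and $n$ is large, the increment has the sign of $\phi_n$ and has size at least $c(\epsilon)s_n$. Then $|\phi_n|$ would tend to infinity. Hence $\phi_n\to0$, and the orbit is tangent to one of the $k$ rays on which $z^k>0$. We may assume that it is the positive axis.

{\bf Step 3.} Let $K=\{|\theta|\leq\epsilon,\ 0<r\leq\epsilon\}$ with $\epsilon$ small, and put $s=\gamma_0t$. For the trial step $h=-\gamma_0w$ from a point of $K$, the ratio $(f(z+h)-f(z))/\langle h,\nabla f\rangle$ is close to
$$\frac{1-(1-s)^k}{ks}\geq\frac{1-e^{-2}}2>\frac25,$$
where we used $ks\leq2$. So $\gamma=\gamma_0$ on $K$.

Let $z,z'\in K$, and suppose that $z'-z=(x,y)$ satisfies $|x|\leq|y|$. Then $r$ varies by a factor $1+O(\epsilon)$ on the segment $[z,z']$. By (\ref{E4}),
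$$\Phi(z')-\Phi(z)=\big((1-(1+p)s)x,\ (1+(k-1)s)y\big)+e,\qquad|e|\leq s|y|/5.$$
So the inequality $|x|\leq|y|$ persists while both orbits stay in $K$, and $|y|$ does not decrease. Therefore the Borel set of points whose orbits stay in $K$ and tend to $0$ meets each vertical line at most once. It is a null set. There are countably many points of type (S), so Step 1 finishes the proof.
\end{proof}

By these two lemmas, {\bf Property (C) holds as soon as no orbit tends to infinity}. We also need a capture statement which is uniform in $P$.

\begin{lemma}\label{L3}
There are $C_0,\epsilon_0>0$, depending only on the parameters, with the following property. Let $P(z_0)P'(z_0)\neq0$ and $r=|P(z_0)/P'(z_0)|$. Assume that $|P''|\leq\epsilon_0|P'(z_0)|/r$ on $D=D(z_0,C_0r)$. Then $P$ is univalent on $D$, the set $P(D)$ contains $\{|v|\leq|P(z_0)|\}$, and the orbit of $z_0$ converges to the zero of $P$ in $D$.
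\end{lemma}
\begin{proof}
Take $C_0=3+3/c_0$ and $\epsilon_0=1/(10C_0)$. Then $|P'/P'(z_0)-1|\leq1/10$ on $D$. This gives the first two claims, and shows that the set $Y=\{z\in D:|P(z)|\leq|P(z_0)|\}$ lies in $D(z_0,3r)$. On $Y$ we have $|b|\leq a/2$, so $|h|\leq2g/(c_0a)\leq3r/c_0$ by (\ref{E1}). Hence $\Phi(Y)\subset Y$, and Lemma \ref{L1} applies.
\end{proof}

\subsection{Proofs of Theorems \ref{T1} and \ref{T2}}

\begin{proof}[Proof of part 1 of Theorem \ref{T1}]
By Hadamard's theorem, $P(z)=\omega z^m\prod(1-z/\alpha_n)$. Put $P^*(z)=\omega z^m\prod(1-z/|\alpha_n|)$, so that $|P^*(|z|)|\leq|P(z)|$. By Jensen's formula, the counting function of the $\alpha_n$ satisfies $n(t)=o(\sqrt t)$. Hence, on $|z|=r$,
$$\log|P^*(z)|\leq O(\log r)+r\int_0^\infty\frac{n(t)\,dt}{t(t+r)}=o(\sqrt r).$$
So $F(v)=P^*(v^2)$ is a non-constant entire function of exponential type $0$.

Suppose that an orbit $z_n$ tends to infinity. Then $F$ is bounded on the points $\pm\sqrt{|z_n|}$. Since the steps are shorter than $1$, all but finitely many integers are within $1/4$ of such a point. A theorem of Duffin and Schaeffer \cite{duffin-schaeffer}, see also \cite[\S10.5]{boas}, states that an entire function of exponential type less than $\pi$ is bounded on $\R$ if it is bounded on a separated real sequence $(x_n)_{n\in\mathbb Z}$ with $\sup|x_n-n|<\infty$. So $F$ is bounded on $\R$. Being of type $0$, it is constant by the Phragm\'en--Lindel\"of theorem, a contradiction.
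\end{proof}

\begin{proof}[Proof of part 2 of Theorem \ref{T1}]
We construct a function which decreases on the whole real axis. A thin channel around the positive axis will escape, and a sector around the negative axis will be focused into this channel.

{\bf The function.} Let $\epsilon_n=cn^{-5/4}$, with $c$ so small that $\sigma=\sum\epsilon_n<\min\{1,\epsilon/2\}$. Put
$$E(z)=\prod_{n\geq1}\frac{\sin(\epsilon_n\sqrt z)}{\epsilon_n\sqrt z},\qquad G(z)=\exp(-z^{1/3}).$$
The zeros of the entire function $E$ lie in $[\pi^2,\infty)$. From $|\sin u/u|\leq e^{|\im u|}\min\{1,1/|u|\}$ we get
\begin{equation}\label{E5}
|E(z)|\leq C\exp(\sigma|\im\sqrt z|-c|z|^{2/5}).
\end{equation}
For $|\arg u|\leq\pi/2-1/20$ we have $\log(\sinh u/u)=u+O(|u|^{9/10})$. Since $\sum\epsilon_n^{9/10}<\infty$,
\begin{equation}\label{E6}
\log E(-Z)=\sigma\sqrt Z+O(|Z|^{9/20}),\qquad|\arg Z|\leq\pi-1/10.
\end{equation}

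Let $\Delta=\{|\arg(z-1)|<\pi/4\}$. By (\ref{E6}), $G/E$ is holomorphic and rapidly decreasing within distance $1/2$ of $\partial\Delta$. Moving the contour locally shows that
$$I(z)=\frac1{2\pi i}\int_{\partial\Delta}\frac{G(t)\,dt}{E(t)(t-z)}$$
is bounded off $\partial\Delta$, and that it jumps by $G/E$ across $\partial\Delta$. So the function $F$, equal to $G-EI$ in $\Delta$ and to $-EI$ outside, is entire. It is real on $\R$, and $|F|\leq Ce^{\sigma\sqrt{|z|}}$.

Write $z=x+iy$. By (\ref{E5}), for large $x$,
\begin{equation}\label{E7}
F=G\cdot\big(1+O(e^{-cx^{2/5}})\big)\qquad\text{if }|y|\leq2x^{3/4}.
\end{equation}
Thus $F'<0$ on some half-line $[x_0,\infty)$. Define
$$P(z)=F(z)+K\int_z^{+\infty}E(t-x_0)^2\,dt.$$
The integrand is positive on $(-\infty,x_0]$, and by (\ref{E6}) it dominates $F'$ at $-\infty$. So for a large constant $K$ we have $P'<0$ on $\R$. Since $P(x)\to0$ as $x\to+\infty$, also $P>0$ on $\R$. Moreover $\log M(r)\leq(2\sigma+o(1))\sqrt r$, and (\ref{E7}) holds for $P$ in place of $F$. Integrating by parts along rays and using (\ref{E6}), we get
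\begin{equation}\label{E8}
\log P(-Z)=2\sigma\sqrt Z+O(|Z|^{9/20}),\qquad|\arg Z|\leq1,\quad Z\to\infty.
\end{equation}
Fix a large $X$. We follow the orbits through three regions. None of them contains a zero of $PP'$.

{\bf The channel.} Let $V=\{x\geq X,\ |y|\leq x^{3/4}\}$. By (\ref{E7}) and Cauchy's estimates, $S=-\frac13z^{-2/3}+O(e^{-cx^{2/5}})$ on $V$. Since $\tau<1$, also $|b|/g^\tau=O(e^{-cx^{1/3}})$ there. So (\ref{E2}) gives $\arg h=\frac23\arg z+O(e^{-cx^{1/3}})$, and hence $|\im h|\leq0.7x^{-1/4}\re h$. The upper edge of $V$ has slope $0.75x^{-1/4}$, so $\Phi(V)\subset V$. By Lemma \ref{L1}, all orbits in $V$ tend to infinity.

{\bf The sector.} We use the variable $Z=-z=re^{i\theta}$, with $r\geq X$ and $|\theta|\leq1/2$. In this variable, (\ref{E8}) gives
$$S=\sigma Z^{-1/2}(1+e_1),\qquad1-\chi=(2\sigma)^{-1}Z^{-1/2}(1+e_2).$$
The $e_i$ are holomorphic, real on the real axis, and $O(r^{-1/20})$ in a larger sector. So $\im e_i=O(|\theta|r^{-1/20})$. The real number $\mu=\delta_jg^\tau/a$ is $O(e^{-c\sqrt r})$, since $\tau<1$. Thus $1+\mu>|\chi|$, the matrix $A$ is positive definite, and (\ref{E3}) gives
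$$w=\frac1S\cdot\frac{1+\mu-\bar\chi}{(1+\mu)^2-|\chi|^2},\qquad\arg w=\theta+O(|\theta|r^{-1/20}).$$
So a step lowers $r$ by at least $|h|/2$, and multiplies $|\theta|$ by at most $1+C|h|r^{-21/20}$. The product of these factors along an orbit is bounded, because $\int_1^\infty r^{-21/20}dr<\infty$. Hence, for small $\theta_0$, an orbit starting with $r>X$ and $|\theta|<\theta_0$ reaches a point with $|z|<X$ and $|y|\leq CX\theta_0$.

{\bf The middle part.} For $|x|\leq X$ and small $|y|$ we have $f_x\leq-c$, $f_y=O(y)$ and $f_{xy}=O(y)$. The matrix $A^2$ is bounded and uniformly positive definite, with off-diagonal entries $O(y)$. The same is then true of $|A|^{-1}$. So $\re h>0$ and $|\im h|\leq C|y|\re h$. While the orbit crosses this region, $|y|$ grows by a bounded factor. If $\theta_0$ is small enough, the orbit enters $V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Fix $\rho'>\rho$ and $0<\sigma<N$. For $R=2,4,8,\ldots$, let $p_R$ be the Taylor polynomial of $P$ at $0$ of order $\lceil R^{\rho'}\rceil$. Since $\log M(16R)=o(R^{\rho'})$, Cauchy's estimates give $\sup_{|z|\leq8R}|P-p_R|\to0$. For large $R$, the rational function $q_R=-p_R/z^N$ is not constant. Let $V_R$ consist of its critical values and of $q_R(0)$ and $q_R(\infty)$. This set has $O(R^{\rho'})$ points. So the set of $\beta$ which are within $R^{-\sigma}$ of $V_R$ for infinitely many $R$ has Hausdorff dimension at most $\rho'/\sigma$. We show that for every other $\beta$, no orbit of $P_\beta=P+\beta z^N$ tends to infinity. The theorem follows by letting $\rho'\to\rho$ and $\sigma\to N$.

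Suppose that an orbit tends to infinity. Let $z$ be a far point of it, with $R\leq|z|<2R$. Since $P_\beta$ is bounded on the orbit and
\begin{equation}\label{E9}
P_\beta=z^N(\beta-q_R)+(P-p_R),
\end{equation}
we have $q_R(z)-\beta=O(R^{-N})$. The map $q_R$ is a covering over $D(\beta,R^{-\sigma})$. So it has a univalent inverse branch $\varphi:D(\beta,R^{-\sigma})\to\C\setminus\{0\}$ whose image contains $z$.

Put $z^*=\varphi(\beta)$ and $r=|\varphi'(\beta)|/|z^*|^N$. Since $\varphi$ omits $0$, Koebe's one-quarter theorem gives $R^{-\sigma}|\varphi'(\beta)|\leq4|z^*|$. As $R^{-N}=o(R^{-\sigma})$, the distortion theorem now gives
$$z/z^*\to1,\qquad r=o(R^{-\sigma}|\varphi'(\beta)|)=o(R),\qquad z-z^*=O(r).$$
Together with (\ref{E9}), it also gives $P_\beta(z^*+rv)=\omega v+o(1)$ locally uniformly in $v\in\C$, where $|\omega|=1$. The hypothesis of Lemma \ref{L3} is invariant under affine changes of variable. So it holds at $z$ when $z$ is far enough, and the orbit converges, a contradiction.
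\end{proof}

\subsection{Proof of Theorem \ref{T3}}

We call $t=\im s$ the height of $s$. Put $\lambda=\sum\lambda_j$ and $m(t)=e^{-\pi\lambda|t|/2}$, and fix a large real number $B$. We use the following standard estimates, whose proofs are the same as for $\xi$ in \cite{titchmarsh}. By Stirling's formula, for $\re s\geq B$,
\begin{equation}\label{E10}
S=\Lambda'/\Lambda=\lambda\log|s|+O(1),\qquad S'=O(1).
\end{equation}
Stirling's formula, the symmetry $\Lambda(1-\bar s)=\overline{\Lambda(s)}$ and the Phragm\'en--Lindel\"of theorem give, in every fixed vertical strip and for large $|t|$,
\begin{equation}\label{E11}
\begin{gathered}
|\Lambda|+|\Lambda'|+|\Lambda''|\leq|t|^Cm(t),\\
|\Lambda(B+it)|,\ |\Lambda'(B+it)|\geq|t|^{-C}m(t).
\end{gathered}
\end{equation}
By Jensen's formula, $O(\log|t|)$ zeros have height within a fixed distance of $t$. Dividing them out and applying the Borel--Carath\'eodory inequality, we get in every fixed vertical strip
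\begin{equation}\label{E12}
|\Lambda(s)|\geq e^{-C\log^2|t|}m(t)\qquad\text{if all zeros are at distance $\geq1/|t|$ from }s.
\end{equation}

\begin{lemma}\label{L4}
Fix a closed vertical strip $\Sigma$ symmetric about the critical line. Let $T$ be large and $T<T'\leq\infty$. Suppose that a curve $\mathcal C\subset\Sigma$ joins the heights $T$ and $T'$, that $\Lambda\neq0$ on $\mathcal C$, and that $\Lambda/|\Lambda|$ maps $\mathcal C$ into an arc of length at most $1$. Then the number of distinct zeros on the critical line with height in $(T,T')$ is $O(\log T')$ if $T'<\infty$, and $O(\log T)$ if $T'=\infty$.
\end{lemma}
\begin{proof}
Let $Y$ run over the finite ones among $T,T'$. Choose $\phi$ so that
\begin{itemize}
\item neither $e^{i\phi}$ nor $e^{-i\phi}$ is in the arc;
\item the ray $\{re^{i\phi}:r>0\}$ contains no critical value of $\Lambda$;
\item $|\im(e^{-i\phi}\Lambda(B+iY))|\geq|\Lambda(B+iY)|/10$.
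\end{itemize}
These conditions exclude a set of measure less than $2\pi$. The function $x\mapsto\im(e^{-i\phi}\Lambda(x+iY))$ extends to an entire function. By (\ref{E11}) and Jensen's formula, only $O(\log Y)$ points of the segment $I_Y=\Sigma\cap\{\im s=Y\}$ are mapped into the ray.

From each zero under consideration, lift the ray under $\Lambda$, starting at $r=0$. In $\Sigma$ the function $\Lambda$ is bounded and tends to $0$ at infinity. So the lift reaches $\partial\Sigma$, where we stop it. Lifts from different zeros are disjoint. It remains to show that each lift meets one of the segments $I_Y$.

Suppose that one does not. Fold $\Sigma$ along the critical line. The folded lift is a compact curve which joins the two vertical sides of the folded strip, between the heights $T$ and $T'$. So it meets the folded curve $\mathcal C$. Hence the lift meets $\mathcal C$ or its mirror image, which contradicts the first condition on $\phi$.
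\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Suppose that an orbit $s_n$ tends to infinity.

{\bf Step 1: the orbit stays in a vertical strip.} Consider a far point of the orbit with $\re s\geq B$. By (\ref{E10}) we have $\chi=1+O(|S|^{-2})$. So $\nabla f$ is within the angle $O(|S|^{-2})$ of an eigenline of $A$. Since $|\Lambda|$ is bounded on the orbit and $\tau<1$, the condition number of $|A|$ is at most
$$C(1+a/g^\tau)=C(1+|\Lambda|^{2-2\tau}|S|^{2-\tau})=O(|S|^{2-\tau}).$$
Hence the angle between $w$ and $\nabla f=|\Lambda|^2\bar S$ is $O(|S|^{-\tau})$. By (\ref{E10}), $\re h<0$. Symmetrically, $\re h>0$ at far points with $\re s\leq1-B$. As $|h|<1$, the orbit lies in a strip $\Sigma$, and its height tends to $+\infty$ or to $-\infty$. The two cases are alike, and we treat the first.

{\bf Step 2: the size of $\Lambda$ on the orbit.} Let $T$ be a large integer and $m=m(T)$. In Steps 2--4 we consider the steps of the orbit which start at a height in $[T,T+1)$. The terms $o(1)$ are uniform in these steps as $T\to\infty$. Put $\eta=(1-\tau)/2$. By (\ref{E1}) and (\ref{E11}), any step from a point of $\Sigma$ of height $T+O(1)$ has
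\begin{equation}\label{E13}
|h|\leq m^{4\eta-o(1)}.
\end{equation}

Only $O(\log T)$ zeros are near $s_n$. So there is $r\in[1/2,1]$ such that the annulus $\{r\leq|s-s_n|\leq r+1/T\}$ is at distance at least $2/T$ from all zeros. The orbit escapes, and by (\ref{E13}) it cannot jump over this annulus. So a later point of the orbit lies in it. By (\ref{E12}) and the descent property, $|\Lambda(s_n)|\geq m^{1+o(1)}$. Using (\ref{E11}) and (\ref{E13}) again, we obtain on the whole segment $[s_n,s_{n+1}]$
\begin{equation}\label{E14}
|\Lambda|=m^{1+o(1)},\qquad|S'|\leq m^{-o(1)},\qquad|S-S(s_n)|\leq m^{3\eta}.
\end{equation}
Call the step {\em steep} if $|S(s_n)|\geq m^\eta$, and {\em flat} otherwise. We estimate the measure of the set of values of $\arg\Lambda$ on the segments of each kind.

{\bf Step 3: steep steps.} Here $g\geq m^{2+\eta+o(1)}$ and $|b|\leq m^{2-o(1)}$. Since $2-\tau(2+\eta)>3\eta$, we get $|b|/g^\tau\leq m^{2\eta}$. By (\ref{E2}) and (\ref{E14}), the derivative $hS$ of $\log\Lambda$ along the segment is within the angle $O(m^{2\eta})$ of the negative real axis. So the variation of $\arg\Lambda$ on the segment is at most $Cm^{2\eta}$ times the decrease of $\log|\Lambda|$. By (\ref{E14}) and the descent property, these decreases add up to $O(T)$. Thus the steep steps give a set of arguments of measure $O(Tm^{2\eta})$.

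{\bf Step 4: flat steps.} All our segments lie in $D(s^*,R)$, where $s^*=B+iT$ and $R$ is a constant. By (\ref{E11}), there is a Taylor polynomial $p$ of $\Lambda$ at $s^*$, of degree $O(T)$, such that $|\Lambda-p|+|\Lambda'-p'|\leq m^2$ on this disc. Let $s$ be a point of a flat segment. Then
$$|p'(s)|\leq m^{1+\eta-o(1)},\qquad|p'(s^*)|\geq m^{1+o(1)}.$$
By the distortion theorem, $p$ is not univalent on $D(s,2R)$. It follows that $p(s)$ is within $8R|p'(s)|$ of a critical value of $p$. Indeed, otherwise an inverse branch of $p$ would exist on $D(p(s),8R|p'(s)|)$, and by the one-quarter theorem its image would contain $D(s,2R)$.

Hence the values of $\Lambda$ on the flat segments lie in $O(T)$ discs of radius $m^{1+\eta-o(1)}$. These values have modulus $m^{1+o(1)}$. So their arguments form a set of measure at most $m^{\eta-o(1)}$.

{\bf Step 5.} The bounds in Steps 3 and 4 are summable over $T$. Let $\mathcal C$ be the polygonal path through $s_n,s_{n+1},\ldots$, with $n$ large. Then $\Lambda\neq0$ on $\mathcal C$, and the image of $\mathcal C$ under $\Lambda/|\Lambda|$ has measure less than $1$. This image is connected, so it is an arc. By Lemma \ref{L4}, the upper half of the critical line contains only finitely many zeros. This contradicts the hypothesis.

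For $\xi$, the hypothesis is Hardy's theorem \cite[Chapter X]{titchmarsh}.
\end{proof}

\subsection{Proof of Theorem \ref{T4}}

We cannot assume that the zeros of $\xi$ are simple or well separated. The next lemma needs no such information. This is where $\tau<2/3$ is used.

\begin{lemma}\label{L5}
Let $0<\tau<2/3$. There is $c_1>0$, depending only on the parameters, with the following property. Let $v_0=P(z_0)\neq0$ and $0<\alpha\leq1$. Let $\varphi$ be a bounded holomorphic branch of $P^{-1}$ on
$$\Delta=\{0<|v|<2|v_0|,\ |\arg(v/v_0)|<\alpha\},$$
with $\varphi(v_0)=z_0$. Assume that $|P''|\leq1$ within distance $1$ of $\varphi(\Delta)$, and that $|v_0|^{2-3\tau}\leq c_1\alpha^3$. Then the orbit of $z_0$ converges to the zero $z^*=\lim_{v\to0}\varphi(v)$.
\end{lemma}
\begin{proof}
The limit exists, because the cluster set of $\varphi$ at $0$ is connected and consists of zeros of $P$. Consider a point $z=\varphi(v)$ with $|v|\leq|v_0|$ and $|\arg(v/v_0)|\leq\alpha/2$. At this point put $r=|P/P'|$ and $q=a/g^\tau$. By (\ref{E1}), $|h|\leq qr/\kappa$.

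{\bf Case 1: $q\geq\kappa\alpha/100$.} Then $|P'|^{2-\tau}\geq c\alpha|v|^\tau$, and so
$$\big(|v|/|P'|^2\big)^{2-\tau}\leq C\alpha^{-2}|v|^{2-3\tau}\leq Cc_1.$$
For small $c_1$ this gives $\epsilon_0|P'|/r\geq1$ and $C_0r\leq1$. By Lemma \ref{L3}, the orbit of $z$ converges to the endpoint of the lift of the segment $[v,0]$ which starts at $z$. This endpoint is $z^*$.

{\bf Case 2: $q<\kappa\alpha/100$.} Then $t=|h|/r\leq\alpha/100$. By the one-quarter theorem, $\varphi(D(v,\alpha|v|/4))$ contains $D(z,\alpha r/16)$. Let $K$ be the maximum of $|P''|$ on $[z,z+h]$. We have $K\leq1$, and Cauchy's estimate gives $K\leq Ca/(\alpha|v|)$. Hence $K\leq(Ca/(\alpha|v|))^{\tau/2}$. With $\nu=1-3\tau/2>0$, this yields
$$e:=|v|K/g^\tau\leq C\alpha^{-\tau/2}|v|^\nu,$$
which is small if $c_1$ is small. By (\ref{E2}), $h=-t(P/P')(1+O(e))$. Also $K|h|^2/|v|=t^2e/q\leq te/\kappa$. So Taylor's formula gives
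$$P(z+h)=v\,(1-t+O(te)).$$
Thus $z+h=\varphi(v')$, where $|v'|\leq(1-t/2)|v|$ and
$$|\arg(v'/v)|\leq C\alpha^{-\tau/2}t|v|^\nu\leq C\alpha^{-\tau/2}(|v|^\nu-|v'|^\nu).$$

Now start at $z_0$. As long as Case 2 occurs, the last bounds telescope. The total change of argument is at most $C\alpha^{-\tau/2}|v_0|^\nu$, which is at most $\alpha/2$ for small $c_1$. So the analysis applies to each successive point. If Case 1 ever occurs, we are done. Otherwise the orbit is bounded, and it converges to a zero of $PP'$. A non-zero limit of its values would lie in $\Delta$, and $PP'\neq0$ on $\varphi(\Delta)$. So the values tend to $0$, and the orbit tends to $z^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
The function $\xi'$ has order $1$, so the sum of $(1+|z|)^{-2}$ over its zeros converges. By the Borel--Cantelli lemma, for almost every $\theta\in(0,\pi)$ there is $c_\theta>0$ such that
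\begin{equation}\label{E15}
\operatorname{dist}(\theta-\arg\xi(z),\pi\mathbb Z)\geq c_\theta(1+|z|)^{-2}\qquad\text{whenever }\xi'(z)=0\neq\xi(z).
\end{equation}
Fix such a $\theta$. Let $\Pi=\{1/2\leq\re s\leq3,\ \im s\geq0\}$. If $s\in\Pi$ and $\xi(s)\notin\R$, the {\em descending curve} from $s$ is the lift of the segment from $\xi(s)$ to $0$, continued as far as possible.

The function $\xi$ is real on the left and lower sides of $\Pi$. Hadamard's product gives $\re(\xi'/\xi)>0$ for $\re s>1$, so descending curves move to the left there. Hence they stay in $\Pi$. By Lemma \ref{L4} and Hardy's theorem, they are bounded.

We need a quantitative form of this. Hardy and Littlewood \cite{hardy-littlewood} proved that, for large $Y$, the critical line contains at least $cY$ distinct zeros with height in $(0,Y)$. The total number of zeros with such heights is $O(Y\log Y)$. So by Lemma \ref{L4}, no descending curve joins the heights $Y$ and $Y^2$ when $Y$ is large. Thus, for large $T$, a descending curve which starts at height $T+O(1)$ stays between the heights $T^{1/3}$ and $T^3$.

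{\bf Counting the curves.} By (\ref{E15}), the line $e^{i\theta}\R$ contains no non-zero critical value. So the descending curve from $u_n$ ends at a zero $z_n^*\in\Pi$. This zero is not real, since $\xi$ has no real zeros.

From a zero of multiplicity $m$ there start $2m$ curves on which $\xi\in e^{i\theta}\R\setminus\{0\}$. There is one in each of the $2m$ sectors into which $\xi^{-1}(\R)$ divides a neighbourhood of the zero. If the zero is in the interior of $\Pi$, all $2m$ of them start into $\Pi$. If it is on the critical line, exactly $m$ do. Along such a curve $|\xi|$ increases. The curve cannot meet the critical line or the real axis, and $\xi$ is bounded in $\Pi$ and tends to $0$ at infinity there. So the curve reaches the line $\re s=2$, necessarily at one of the points $u_n$. Different curves reach different points. Hence the zero occurs in the sequence $(z_n^*)$ exactly $2m$ or $m$ times, respectively.

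{\bf The orbits follow the curves.} It remains to show that the orbit of $u_n$ converges to $z_n^*$ for all large $n$. Put $T=t_n$, $v_0=\xi(u_n)$ and $\alpha=T^{-7}$, and let $\Delta$ be as in Lemma \ref{L5}. For large $n$, this sector does not meet $\R$.

On $D(u_n,1/2)$ we have $\xi'/\xi=\frac12\log T+O(1)$. So $\log\xi$ is univalent there, and its image contains $D(\log v_0,1)$. This lifts the outer arc of $\Delta$. We continue the lift along descending curves. They stay between the heights $T^{1/3}$ and $T^3$. By (\ref{E15}) and the choice of $\alpha$, they meet no critical point. We obtain a bounded branch $\varphi$ of $\xi^{-1}$ on $\Delta$, whose limit at $0$ is $z_n^*$.

By (\ref{E11}), $|\xi''|\leq1$ within distance $1$ of $\varphi(\Delta)$, and $|v_0|\leq e^{-T/2}$. Hence $|v_0|^{2-3\tau}\leq c_1\alpha^3$ for large $n$, and Lemma \ref{L5} applies.
\end{proof}

\section{Conclusions}

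For $\tau\in(0,1)\setminus\mathcal R$, the results above give the following answer to Question 1(b) of \cite{truong} for entire functions. The basins of the zeros have full measure for every function with $\log M(r)=o(\sqrt r)$. They need not have density one when $\log M(r)=O(\sqrt r)$. They have full measure for almost every function of finite order, in the sense of Theorem \ref{T2}, and for the Riemann xi function. For $\xi$, the zeros which are known to lie on the critical line are enough to stop every orbit, wherever the other zeros may be.

{\bf Future theoretical considerations:} For $\tau\geq1$, the steps in the critical strip are no longer exponentially short, and the proof of Theorem \ref{T3} does not apply. This is the range in which one could hope for a useful bound on the number of iterations.

{\bf Question 1.} Does $\xi$ have Property (C) when $\tau\geq1$?

The proof of Theorem \ref{T2} needs a perturbation which grows at infinity. It says nothing about adding a constant.

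{\bf Question 2.} Let $P$ be a non-constant entire function of exponential type, and let $0<\tau<1$. Does BNQN solve $P(z)=\beta$ for almost every $\beta$ and almost every initial point?

\end{document}
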